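# How Far Dual Averaging Strays from the Optimal Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging is known to identify the optimal manifold of a nondegenerate problem, but the guarantees deteriorate as the nondegeneracy margin shrinks. This paper asks which wrong manifolds the method keeps visiting when the margin is small or zero. Let $\kappa$ be the condition number of the gradient noise covariance relative to the Hessian. For $\ell_1$-regularization we show that, with probability $1-O(t^{-\theta})$ for some $\theta>0$, no iterate after time $t$ has more than $1+\kappa$ spurious nonzeros. The constants do not depend on the margin. The same theorem covers group sparsity and the nuclear norm, and it is sharp for $\kappa=1$ and for every noninteger $\kappa$. In linear regression with Gaussian data, the iterates eventually have at most two spurious nonzeros, or a rank at most one too large.

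## 1. Introduction

The regularized dual averaging (RDA) method of Xiao (2010) produces exactly sparse, or exactly low-rank, iterates from noisy gradients. Lee & Wright (2011; 2012) explained this behavior. They proved that at a nondegenerate solution the iterate $w_j$ lies on the optimal manifold with probability $1-O(j^{-1/4})$, for $j$ in a set of density one. Their algorithm RDA$^+$ passes the manifold of a late iterate to a faster local method, whose cost depends on the dimension of that manifold.

Stronger identification results have since been proved for variants of dual averaging (Duchi & Ruan, 2021; Huang & Lee, 2022) and for variance-reduced methods (Poon et al., 2018; Dai et al., 2023). All of them assume nondegeneracy. For the regularizer $\lambda\|w\|_1$, this means that the *margin* $\min\{\lambda-|\nabla_if(w^*)| : w_i^*=0\}$ is positive, where $f$ is the expected loss and $w^*$ is the solution.

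The closest work without this assumption is that of Fadili et al. (2018; 2019). They place the support of late iterates between the support of $w^*$ and the set $\{i:|\nabla_if(w^*)|=\lambda\}$, and they prove an analogue for rank. Díaz et al. (2026) give finite-time bounds for reaching a similar union of manifolds with deterministic primal-dual methods. These results allow all the degenerate coordinates to be nonzero at once, as happens for the empirical risk minimizer (Section 4).

We ask how many spurious components RDA can hold *at the same time*. The answer is governed by the shape of the noise, and does not depend on the number of degenerate or nearly degenerate coordinates (Theorems 1 and 2). Informally, the accumulated dual slack moves like a reflected random walk, and $k$ coordinates are spurious together only when $k$ slacks vanish together. Pólya's theorem suggests that this recurs for $k\le2$ and not for $k\geq 3$. Anisotropy moves the threshold to $1+\kappa$.

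The probabilistic tools have a long history. Radial test functions for recurrence go back to Lamperti (1960). The comparison of the trace of a covariance with twice its top eigenvalue appears in Peres et al. (2013), and recurrence caused by large radial variance in Georgiou et al. (2016). Ichiba & Karatzas (2010) and Bruggeman & Sarantsev (2018) use such criteria for reflected Brownian motion, and the latter reduce the avoidance of edges to the avoidance of corners. We adapt these ideas to the discrete RDA iteration and the semidefinite cone, with errors that are uniform in the margin.

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\Delta x_j:=x_{j+1}-x_j$. The positive constants $c,C,\theta$ may change from line to line.

Throughout, $T$ is a sufficiently large power of two. An event is *likely* if its probability is at least $1-CT^{-\theta}$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon'>0$ it is likely that $\|X\|\le T^{\epsilon'}Y$ simultaneously for all indices in the stated range. Here $C$ and $\theta$ may depend on $\epsilon'$.

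## 2. Regularized Stochastic Online Learning

We identify $\mathbb R^n$ with a space of block-diagonal matrices with rectangular blocks $w^{(b)}$, and consider

$$\min_w\ f(w)+\Psi(w),\qquad f(w):=\mathbb E F(w;\xi),\qquad \Psi(w):=\lambda\sum_b\|w^{(b)}\|_*, \tag{1}$$

with $\lambda>0$ and solution $w^*$. Scalar blocks give the $\ell_1$-norm, column blocks give the group $\ell_1$-norm, and a single block gives the nuclear norm.

### 2.1. Regularized Dual Averaging Algorithm

Given i.i.d. samples $\xi_j$ and $\gamma>0$, RDA starts from $w_1=0$ and sets

$$\bar g_j:=\frac1j\sum_{i=1}^j\nabla F(w_i;\xi_i),\qquad w_{j+1}:=\arg\min_w\Big\{\langle\bar g_j,w\rangle+\Psi(w)+\frac{\gamma}{\sqrt j}\|w\|^2\Big\}.$$

Let $\mathbb E_j$ denote expectation given $\xi_1,\dots,\xi_j$. Put $\beta_j:=2\gamma\sqrt j$, $u_j:=w_{j+1}-w^*$, and

$$v^*:=-\nabla f(w^*)\in\partial\Psi(w^*),\qquad v_j:=-\bar g_j-\frac{\beta_j}{j}w_{j+1}\in\partial\Psi(w_{j+1}).$$

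The vector $Z_j:=j(v_j-v^*)+\beta_ju_j$ satisfies

$$\Delta Z_j=-h(u_j)-(\Delta\beta_j)w^*+\eta_{j+1}, \tag{2}$$

where $h(u):=\nabla f(w^*+u)-\nabla f(w^*)$ and $\eta_j:=\nabla f(w_j)-\nabla F(w_j;\xi_j)$. Monotonicity of $\partial\Psi$ gives

$$\langle Z_j,u_j\rangle\ge\beta_j\|u_j\|^2,\qquad \max\{j\|v_j-v^*\|,\ \beta_j\|u_j\|\}\le\|Z_j\|. \tag{3}$$

### 2.2. Manifolds and Assumptions

Near $w^*$, the optimal manifold consists of the points whose blocks have the same ranks as those of $w^*$.

**Definition 1.** *The excess of $w$ is the vector $k(w)$ with entries $k_b(w):=\operatorname{rank}w^{(b)}-\operatorname{rank}w^{*(b)}$. For a vector $k$ of nonnegative integers, let*

$$|k|:=\sum_bk_b,\qquad d(k):=\sum_b\frac{k_b(k_b+1)}2 .$$

For the $\ell_1$-norm and the group norm, $k(w)\ge0$ says that no nonzero component or group of $w^*$ is missing. In that case $d(k(w))$ counts the spurious ones.

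We make the following assumptions.

- **Smoothness:** Each $F(\cdot;\xi)$ is convex and differentiable, and $\nabla f=\mathbb E\nabla F$. There is a variable $A(\xi)$, with all moments finite, that bounds both $\|\nabla F(w^*;\xi)\|$ and the Lipschitz constant of $\nabla F(\cdot;\xi)$.
- **Curvature:** $\|h(u)-Hu\|\le L\|u\|^2$ for a symmetric $H\succ0$.
- **Gradient Growth:** $\mathbb E\|\nabla F(w^*+u;\xi)\|^2\le G^2(1+\langle u,h(u)\rangle)$. This holds if the gradients are bounded, and also if $f$ is strongly convex.
- **Noise:** The covariance $\Sigma$ of $\nabla F(w^*;\xi)$ satisfies, for some $\alpha>0$ and $\kappa\geq1$,
$$\alpha H\preceq\Sigma\preceq\kappa\alpha H. \tag{4}$$

Nondegeneracy is not assumed. In this section and the Appendix, all constants (including the meaning of "sufficiently large") depend only on:

- $n,\gamma,\lambda,\kappa$;
- upper bounds for $L$, $G$, $\|w^*\|$ and the moments of $A$;
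- lower bounds for $\alpha$, the eigenvalues of $H$, and the nonzero singular values of $w^*$.

In particular, they do not depend on how close the singular values of $v^*$ are to $\lambda$.

### 2.3. Convergence Bounds for RDA Algorithm

**Lemma 1.** *For $T\le j\le4T$, we have $Z_j\prec T^{1/2}$, $\Delta Z_j\prec1$, $\sum_{l=T}^j\eta_{l+1}\prec T^{1/2}$, and*

$$u_j\prec T^{-1/4},\qquad v_j-v^*\prec T^{-1/2},\qquad\langle v^*-v_j,w^*\rangle\prec T^{-1}.$$

*Proof.* The proof is in the Appendix. □

### 2.4. Reduction to a Reflected Walk

Fix $a\in(0,1]$ with $(1+a)\kappa<\lfloor\kappa\rfloor+1$, and set

$$K:=2+(2n+4)/a,\qquad M:=3K^n+2.$$

Let $\mathcal D$ replace each block $v^{(b)}$ by its symmetric dilation $\begin{pmatrix}0&v^{(b)}\\ v^{(b)\top}&0\end{pmatrix}$. Let $\mathbb S$ be the space of symmetric block-diagonal matrices of the resulting shape. For an orthogonal projector $Q\in\mathbb S$, put $\mathbb S_Q:=\{X\in\mathbb S:X=QXQ\}$. Eigenvalues and kernels of elements of $\mathbb S_Q$ are always taken on the range of $Q$.

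The next lemma extracts from RDA a slack $y_j$ and a nearly complementary push $\mu_j$.

**Lemma 2.** *For each $T$ there are deterministic choices of:*

- *a number $\epsilon>0$, from a finite set depending only on $n$ and $M$, with $\delta:=M\epsilon\le1/40$;*
- *a projector $Q\in\mathbb S$;*
- *a linear map $J:\mathbb S_Q\to\mathbb R^n$ with $\|X\|\le\|JX\|\le C\|X\|$.*

*There are also adapted sequences $y_j,\mu_j,e_j\in\mathbb S_Q$ with $\mu_j\succeq0$ and*

$$\Delta y_j=S\mu_j+e_j-J^*\eta_{j+1},\qquad S:=J^*HJ. \tag{5}$$

*With $r_*:=T^{1/2-\delta+\epsilon}$, it is likely that the following hold for all $T\le j\le4T$:*

*(i) $\|y_j\|+\sum_{l=T}^j\|\mu_l\|\le T^{1/2+2\epsilon}$ and $\|u_j\|+\|\mu_j\|\le T^{-1/5}$;*

*(ii) $\|e_j\|\le T^{-1/2+2\epsilon}+T^{-\epsilon}\|\mu_j\|$;*

*(iii) $\|y_j\mu_j\|\le r_*\|\mu_j\|$;*

*(iv) $k(w_{j+1})\ge0$, and each block $b$ of $y_j$ has at least $k_b(w_{j+1})$ eigenvalues in $[-r_*,r_*]$.*

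*Proof.* Let $\Lambda_j:=\lambda I-\mathcal Dv_j$, and let $W_j$ be the positive part of $\mathcal Dw_{j+1}$. Define $\Lambda^*,W^*$ in the same way from $v^*,w^*$. Then $\mathcal D^*W_j=w_{j+1}$, and $W_j$ has the same block ranks as $w_{j+1}$.

The subgradient inclusions say that $\Lambda_j,\Lambda^*\succeq0$ and $\Lambda_jW_j=\Lambda^*W^*=0$. Let $R$ project onto the range of $W^*$. Since $\langle\Lambda_j,W^*\rangle=\langle v^*-v_j,w^*\rangle$, Lemma 1 gives

$$W_j-W^*\prec T^{-1/4},\qquad\Lambda_j-\Lambda^*\prec T^{-1/2},\qquad R\Lambda_jR\prec T^{-1}. \tag{6}$$

*Choice of scales.* As $\epsilon$ ranges over $(2M)^{-i}/20$ for $i=1,\dots,2n+1$, the sets

$$(T^{-1/2+\epsilon},T^{-1/2+\delta})\cup(T^{-2\delta},T^{-\epsilon})$$

are disjoint. Since $\Lambda^*$ has at most $2n$ eigenvalues, we can choose $\epsilon$ so that this set contains none of them. Let $P$ and $R+Q$ be the spectral projectors of $\Lambda^*$ for $[0,T^{-2\delta}]$ and $[0,T^{-1/2+\epsilon}]$, respectively.

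The range of $P$ has a basis of vectors $(p_i;q_i)/\sqrt2$, where $p_i,q_i$ are orthonormal singular vectors of $v^*$. If $X=PXP$ has entries $X_{il}$ in this basis, then $\mathcal D^*X=\sum X_{il}p_iq_l^\top$. Thus $\mathcal D^*$ is an isometry on $\mathbb S_P$.

Let $\mathbb T:=\{X\in\mathbb S_P:(I-R)X(I-R)=0\}$, which is orthogonal to $\mathbb S_Q$. For $X\in\mathbb S_Q$, define $JX:=\mathcal D^*(X-X')$, where $X'\in\mathbb T$ is chosen to make $JX$ orthogonal to $H\mathcal D^*\mathbb T$. The bounds on $J$ follow, and

$$J^*H\mathcal D^*=0\ \text{ on }\mathbb T,\qquad J^*H\mathcal D^*=S\ \text{ on }\mathbb S_Q. \tag{7}$$

*The slack.* Set $y_j:=jQ\Lambda^*Q-J^*Z_j$, so that $y_j\prec T^{1/2+\epsilon}$. Since $\langle\Lambda^*,X'\rangle=0$,

$$\langle y_j,X\rangle=j\langle\Lambda_j,X\rangle-j\langle\Lambda_j,X'\rangle-\beta_j\langle u_j,JX\rangle .$$

Because $\Lambda_j\succeq0$, we have $\|P\Lambda_jR\|^2\le C\|P\Lambda_jP\|\,\|R\Lambda_jR\|\prec T^{-1-2\delta}$. This bounds the middle term, and we obtain

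$$y_j=jQ\Lambda_jQ+O_\prec(T^{1/2-\delta}). \tag{8}$$

*The push.* Define

$$W_j'':=W_jR(RW_jR)^\dagger RW_j,\qquad W_j':=W_j-W_j'',\qquad \mu_j:=QW_j'Q.$$

The Schur complement $W'_j$ satisfies $0\preceq W_j'\preceq W_j$ and $W_j'R=0$. By (6), it is likely that $RW_jR\succeq cR$. In that case block $b$ of $W_j'$ has rank $k_b(w_{j+1})\ge0$.

A unit vector $z$ in the range of $W_j'$ satisfies $Rz=0$ and $\Lambda_jz=0$. Hence $\Lambda^*z\prec T^{-1/2}$, and the first spectral gap gives $z-Qz\prec T^{-\delta}$. As $Q$ commutes with $\Lambda^*$,

$$Q\Lambda_jQz=-Q(\Lambda_j-\Lambda^*)(z-Qz)\prec T^{-1/2-\delta}.$$

By (8), $y_jQz\prec T^{1/2-\delta}$. The min-max principle applied to $y_j^2$ now gives (iv). Expanding $W_j'$ in its eigenvectors gives (iii), and also $W_j'-\mu_j\prec T^{-\delta}\|\mu_j\|$.

*The error.* The identity $\Lambda^*W_j=(\Lambda^*-\Lambda_j)W_j$ and the second spectral gap give

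$$(I-P)W_j''R=(I-P)W_jR\prec T^{-1/2+\epsilon}.$$

By (6), we also have $(I-R)W_j''(I-R)\prec T^{-1/2}$. So $W_j''-W^*$ lies within $O_\prec(T^{-1/2+\epsilon})$ of $\mathbb T$. Since $u_j=\mathcal D^*(W_j'+W_j''-W^*)$, equation (7) yields

$$J^*Hu_j=S\mu_j+O_\prec(T^{-1/2+\epsilon}+T^{-\delta}\|\mu_j\|).$$

By (2), equation (5) holds with $e_j:=Q\Lambda^*Q+J^*h(u_j)+(\Delta\beta_j)J^*w^*-S\mu_j$. The curvature assumption then gives (ii).

Finally, $\|\mu_j\|\le\operatorname{tr}\mu_j=\langle S^{-1}Q,S\mu_j\rangle$. Summing (5) therefore gives

$$\sum_{l=T}^{4T}\|\mu_l\|\prec T^{1/2+\epsilon}+T^{-\delta}\sum_{l=T}^{4T}\|\mu_l\|,$$

and the last term can be absorbed on the left. Together with $0\preceq\mu_j\preceq Q(W_j-W^*)Q$, this proves (i). □

Let $\tau$ be the first $j\in[T,4T]$ at which one of (i)–(iv) fails, or $4T+1$ if there is none. Put $\Gamma:=J^*\Sigma J$. By (4),

$$\alpha S\preceq\Gamma\preceq\kappa\alpha S. \tag{9}$$

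For $T\le j<\tau$, smoothness and (i)–(ii) give

$$\mathbb E_j[\Delta y_j\otimes\Delta y_j]=\Gamma+O(T^{-1/5}),\qquad\mathbb E_j\|\Delta y_j\|^4\le C. \tag{10}$$

### 2.5. Approximate Manifold Identification

We first show that the slack gets far from the singular matrices at least once.

**Lemma 3.** *Let $\sigma$ be the first $j\ge T$ at which $y_j$ has no eigenvalue of modulus at most $\bar r:=T^{1/2-3\epsilon}$. It is likely that $\sigma<2T$.*

*Proof.* Let $g(s):=(\bar r^2+s^2)^{1/2}$. Take an orthonormal eigenbasis $z_i$ of $y_j$ that respects the blocks, with eigenvalues $\lambda_i$. Put $s_i:=\langle\Delta y_j,z_iz_i^\top\rangle$. By Jensen's inequality,

$$\operatorname{tr}g(y_{j+1})\ge\sum_ig(\lambda_i+s_i).$$

Each summand is at least $g(\lambda_i)+g'(\lambda_i)s_i$. If $|\lambda_i|\le\bar r$, it exceeds this value by at least $c\min(s_i^2,\bar r^2)/\bar r$. So for $T\le j<\min(\sigma,\tau)$, (10) gives

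$$\mathbb E_j\operatorname{tr}g(y_{j+1})-\operatorname{tr}g(y_j)\ge c/\bar r-C(\|\mu_j\|+\|e_j\|).$$

Sum up to $\sigma_0:=\min(\sigma,\tau,2T)$, using (i)–(ii) and $\mathbb E\max_{T\le j<\tau}\|\Delta y_j\|\le C\sqrt T$. We obtain

$$\mathbb E(\sigma_0-T)\le C\bar rT^{1/2+2\epsilon}=CT^{1-\epsilon}.$$

Thus $\mathbb P(\sigma_0=2T)\le CT^{-\epsilon}$. Since $\tau>4T$ is likely, the claim follows. □

Next we build a barrier near a matrix with a large kernel. Let $T^\epsilon r_*\le r'\le r\le T^{1/2-2\epsilon}$. Suppose that the blocks of $\bar y\in\mathbb S_Q$ have nullities $k_b$ with $d(k)>1+\kappa$, and that the nonzero eigenvalues of $\bar y$ have modulus at least $T^\epsilon r$.

Let $Q_0$ project onto the kernel of $\bar y$. We use the subscripts $0$ and $1$ for this kernel and its orthogonal complement. For $\|y-\bar y\|<3r$, define

$$x(y):=y_{00}-y_{01}y_{11}^{-1}y_{10}\in\mathbb S_{Q_0}.$$

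On this ball $\|y_{11}^{-1}\|\le CT^{-\epsilon}/r$, and so

$$Dx(y)[X]=X_{00}+O(T^{-\epsilon}\|X\|),\qquad\|D^ix(y)\|\le Cr^{1-i}\quad(i=1,2,3). \tag{11}$$

**Lemma 4.** *There is a function $\Theta\ge0$ on $\mathbb S_Q$ with the following properties. It vanishes for $\|y-\bar y\|\ge2r$, and $\Theta(y)\ge c(\|x(y)\|+r')^{-a}$ for $\|y-\bar y\|\le r$. For $T\le j<\tau$,*

$$\mathbb E_j\Theta(y_{j+1})-\Theta(y_j)\le C\big(r^{-a-2}+r^{-a-1}\|\mu_j\|\big), \tag{12}$$

*unless both $\|y_j-\bar y\|\le2r$ and $\|x(y_j)\|\le r'$.*

*Proof.* Let $S_0,\Gamma_0$ be the compressions of $S,\Gamma$ to $\mathbb S_{Q_0}$, a space of dimension $d(k)$. Define

$$\rho(x):=\langle x,S_0^{-1}x\rangle^{1/2},\qquad U(x):=\big(\rho(x)+c_0\langle x,S_0^{-1}Q_0\rangle\big)^{-a}.$$

First take $c_0=0$. Let $\tilde\Gamma:=S_0^{-1/2}\Gamma_0S_0^{-1/2}$, and let $\hat x$ be the unit vector $S_0^{-1/2}x/\rho$. By (9),

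$$\operatorname{tr}(\Gamma_0\nabla^2U)=-a\rho^{-a-2}\big(\operatorname{tr}\tilde\Gamma-(a+2)\langle\hat x,\tilde\Gamma\hat x\rangle\big)\le-a\alpha\rho^{-a-2}\big(d(k)-1-(1+a)\kappa\big).$$

The last factor is positive because $d(k)-1\ge\lfloor\kappa\rfloor+1$. By homogeneity and compactness, we can therefore fix a small constant $c_0>0$ for which $U$ is comparable to $\|x\|^{-a}$ and

$$\operatorname{tr}(\Gamma_0\nabla^2U(x))\le-c\|x\|^{-a-2}. \tag{13}$$

Write $y=y_j$, $\mu=\mu_j$ and $x=x(y)$, and suppose that $\|y-\bar y\|\le2r$ and $\|x\|>r'$. The rows with subscript $1$ in (iii) give

$$\|\mu-\mu_{00}\|\le C\|y_{11}^{-1}\|(r+r_*)\|\mu\|\le CT^{-\epsilon}\|\mu\|.$$

Moreover, $x\mu_{00}=(y\mu)_{00}-y_{01}y_{11}^{-1}(y\mu)_{10}$. Hence $|\langle x,\mu_{00}\rangle|\le Cr_*\|\mu\|\le CT^{-\epsilon}\rho(x)\|\mu\|$. Since $\mu_{00}\succeq0$,

$$\langle\nabla U(x),S_0\mu_{00}\rangle=-aU(x)^{1+1/a}\Big(\frac{\langle x,\mu_{00}\rangle}{\rho(x)}+c_0\operatorname{tr}\mu_{00}\Big)\le-c\|x\|^{-a-1}\|\mu\|.$$

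Combine this with (11), (13) and the bound $\|e_j\|\le r^{-1}+T^{-\epsilon}\|\mu\|$. For the operator $\mathcal L:=D(\cdot)[S\mu+e_j]+\frac12\operatorname{tr}(\Gamma D^2(\cdot))$, we get

$$\mathcal L(U\circ x)\le-c\|x\|^{-a-2}-c\|x\|^{-a-1}\|\mu\|+Cr^{-1}\|x\|^{-a-1}. \tag{14}$$

Modify $U$ on $\|x\|\le r'$ to obtain a smooth $\tilde U\ge c(\|x\|+r')^{-a}$ whose derivatives of order $i\le3$ are $O(r'^{-a-i})$. Let $\chi(y)\in[0,1]$ be a smooth cutoff that equals one for $\|y-\bar y\|\le r$, vanishes for $\|y-\bar y\|\ge2r$, and has derivatives of order $i$ bounded by $Cr^{-i}$. Set $\Theta:=\chi^3\cdot(\tilde U\circ x)$.

With $\zeta:=\chi r/\|x\|$, the product rule and (14) give

$$\mathcal L\Theta\le\frac{\chi^{1-a}}{r^{a+2}}\big(-c\zeta^{a+2}+C\zeta^{a+1}+C\zeta^a\big)+\frac{\chi^{2-a}\|\mu\|}{r^{a+1}}\big(-c\zeta^{a+1}+C\zeta^a\big).$$

Both expressions in parentheses are bounded above for $\zeta\ge0$. Outside the support of $\chi$ we have $\mathcal L\Theta=0$.

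By Taylor's theorem and (10), the left side of (12) differs from $\mathcal L\Theta$ by at most $Cr'^{-a-2}(T^{-1/5}+1/r')$. This is $O(r^{-a-2})$, because $r/r'\le T^{1/40}$ and $r'\ge T^{1/5}$. □

We can now prove the main result.

**Theorem 1.** *There are constants $C,\theta>0$, independent of the margin, such that for every $t\geq 1$,*

$$\mathbb P\Big(k(w_j)\ge0\ \text{ and }\ d(k(w_j))\le1+\kappa\ \text{ for all }j\ge t\Big)\ge1-Ct^{-\theta}.$$

*In particular, almost surely both inequalities hold for all large $j$.*

*Proof.* Fix $T$. Since $J$ is injective, $\operatorname{rank}Q\le n$. For $l=1,\dots,n+1$, put

$$s_l:=3\epsilon K^{n+1-l},\qquad r_l:=T^{1/2-s_l}.$$

Then $T^\epsilon r_*=r_1<\dots<r_{n+1}=\bar r$.

Let $\mathcal B_k$ be the set of $y\in\mathbb S_Q$ such that each block $b$ has at least $k_b$ eigenvalues of modulus at most $r_{|k|}$. Let $\mathcal B$ be the union of these sets over $|k|\le n$ with $d(k)>1+\kappa$. Let $\sigma'$ be the minimum of $\tau$ and the first $j\ge\sigma$ with $y_j\in\mathcal B$. We bound the probability that $\sigma'<\tau$.

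On this event, choose $k$ with $d(k)>1+\kappa$ and $y:=y_{\sigma'}\in\mathcal B_k$, taking $l:=|k|$ as large as possible. In each block $b$, the eigenvalues other than the $k_b$ smallest in modulus have modulus greater than $r_{l+1}$. Otherwise we could increase $k_b$.

Replace the $l$ small eigenvalues of $y$ by zero. This gives a matrix $\hat y$ with $\|y-\hat y\|\le\sqrt n\,r_l$ that lies in

$$\mathcal Z_k:=\{\hat y:\ \|\hat y\|\le T^{1/2+2\epsilon},\ \text{block nullities }k,\ \text{nonzero eigenvalues of modulus}\ge r_{l+1}\}.$$

Set $s:=s_{l+1}\ge3\epsilon$, $r':=r_l$ and $r:=T^{-\epsilon}r_{l+1}$. Fix a deterministic $(r/2)$-net in $\mathcal Z_k$ of size at most $C(T^{1/2+2\epsilon}/r)^n\le CT^{2ns}$. Some net point $\bar y$ is within $r$ of both $y$ and $\hat y$.

For the map $x$ attached to $\bar y$, we have $x(\hat y)=0$, because $\hat y$ and $\hat y_{11}$ have the same rank. Hence $\|x(y)\|\le Cr'$, and the barrier attached to $\bar y$ satisfies

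$$\Theta(y_{\sigma'})\ge cr'^{-a}. \tag{15}$$

Now fix $k$ and a net point $\bar y$. Every point in the support of $\Theta$ has an eigenvalue of modulus at most $2r<\bar r$, so $\Theta(y_\sigma)=0$.

For $\sigma\le j<\sigma'$, the exception in Lemma 4 cannot occur. Indeed, a matrix $y$ in the ball maps $(z;-y_{11}^{-1}y_{10}z)$ to $(x(y)z;0)$, so $\|x(y)\|\le r'$ forces $y\in\mathcal B_k$. Summing (12) and using (i), we find

$$\mathbb E\big[\Theta(y_{\sigma'});\ \sigma<\tau\big]\le C\big(Tr^{-a-2}+T^{1/2+2\epsilon}r^{-a-1}\big)\le CTr^{-a-2}.$$

By Markov's inequality, the probability that $\sigma<\tau$ and (15) both hold is at most

$$C(r'/r)^a\,T/r^2\le CT^{-a(K-2)s+3s}=CT^{-(2n+1)s}.$$

A union bound over the net and over $k$ gives $\mathbb P(\sigma'<\tau)\le CT^{-3\epsilon}$.

By Lemmas 2 and 3, it is therefore likely that $\tau>4T$ and $y_j\notin\mathcal B$ for all $2T\le j\le4T$. By (iv) and $r_*\le r_1$, the two claimed inequalities then hold for $w_{j+1}$ throughout this range. Summing the failure probabilities over the powers of two $T\ge t/8$ proves the theorem for large $t$. Enlarging $C$ covers the remaining $t$. □

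## 3. Dual Averaging without a Margin

### 3.1. RDA$^+$ Algorithm

RDA$^+$ starts its local phase once a prescribed number $m$ of consecutive iterates lie on one manifold. Theorem 1 holds simultaneously for all late iterates, so it applies at this random time.

**Corollary 1.** *For $\ell_1$-regularization, RDA$^+$ reaches its local phase almost surely. With probability at least $1-Cm^{-\theta}$, the support at the switch, before any safeguarding, consists of the support of $w^*$ and at most $1+\kappa$ other indices.*

*Proof.* At time $\sigma$, all eigenvalues of the slack exceed $\bar r$ in modulus, and $\Delta y_j\prec1$ by Lemma 1. By (iv), it is likely that the next $\lfloor T^{1/3}\rfloor$ iterates have zero excess, and by (i) they have the signs of $w^*$. Letting $T\to\infty$ proves the first claim. The switch involves an iterate of index at least $m$, so the second claim follows from Theorem 1. □

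The safeguard of Lee & Wright also adds each index with $|[\bar g_j]_i|$ above a fixed fraction of $\lambda$. This protects against small nonzero components of $w^*$. However, if the fraction is below one, it eventually adds every degenerate index, because $\bar g_j\to\nabla f(w^*)$.

### 3.2. Sharpness of the Threshold

**Theorem 2.** *Let $\kappa\ge1$, and let $k$ be a vector of positive integers with $d(k)<1+\kappa$ or $d(k)=2$. There is a problem (1) that satisfies the assumptions with this $\kappa$ and for which, almost surely, $k(w_j)=k$ infinitely often.*

*Proof.* Constants in this proof may depend on the problem. Use square blocks of orders $k_b$. Let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto the line spanned by the identity matrix $I$. For $s\in(0,1]$ to be chosen, define

$$H^{-1/2}:=\Pi+s(\mathrm{Id}-\Pi),\qquad\Sigma:=H^{1/2}\big(\mathrm{Id}+(\kappa-1)\Pi\big)H^{1/2},$$

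$$F(w;\xi):=\tfrac12\langle w,Hw\rangle-\langle\lambda I+\xi,w\rangle, \tag{16}$$

where $\xi$ is bounded, with mean zero and covariance $\Sigma$. The assumptions hold, with $w^*=0$ and $v^*=\lambda I$.

Here $\Delta Z_j=-Hu_j+\xi_{j+1}$, and $\beta_ju_j$ is obtained by soft-thresholding the singular values of $j\lambda I+Z_j$ at $j\lambda$. Let $z_j$ be the symmetric part of $Z_j$. Then

$$\beta_j\|u_j\|\ge\lambda_{\max}(z_j), \tag{17}$$

and $u_j$ has full rank whenever $z_j$ is positive definite. We show that this happens infinitely often.

By Lemma 1 and the Borel–Cantelli lemma, almost surely $\|Z_j\|\le j^{0.51}$ for large $j$. Since $v_j^\top u_j$ is symmetric, the skew part of $u_j$ has norm at most $\|v_j-\lambda I\|\|u_j\|/\lambda$. By (3), whenever $\|Z_j\|\le2j^{0.51}$,

$$\langle z_j,u_j\rangle\ge\beta_j\|u_j\|^2-Cj^{0.02}\|u_j\|. \tag{18}$$

*Returns.* Put $X_j:=H^{-1/2}z_j$ and $\rho_j:=\|X_j\|\le\|z_j\|$. The noise in $\Delta X_j$ has total variance $d(k)-1+\kappa$ and radial variance $\nu_j:=1+(\kappa-1)\|\Pi X_j\|^2/\rho_j^2$.

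Let $\mathcal C$ be the cone of symmetric $z$ with $\lambda_{\max}(z)\le c_1\|z\|$. For small $c_1$, depending only on $k$, we have $\operatorname{tr}z\le-c\|z\|$ on $\mathcal C$. So $\nu_j\to\kappa$ as $s\to0$, uniformly for nonzero $z_j\in\mathcal C$. Fix $s$ so that

$$d(k)-1+\kappa-2\nu_j\le0\quad\text{whenever }0\ne z_j\in\mathcal C. \tag{19}$$

If $\kappa=1$ and $d(k)=2$, every $s$ has this property.

Suppose that $j$ is large, $\|Z_j\|\le j^{0.51}$, and $\rho_j\ge K_1j^{1/4}$ for a constant $K_1\ge1$. Then $\|\Delta X_j\|\le Cj^{0.01}$. Expand $V(X):=\log\log\|X\|$ to second order, bound the remainder by $C\|\Delta X_j\|^3/\rho_j^3$, and use (18). This gives

$$\rho_j^2\log\rho_j\cdot\mathbb E_j\Delta V(X_j)\le-\frac{\beta_j\|u_j\|^2}4+\frac{d(k)-1+\kappa-2\nu_j}2-\frac1{2\log\rho_j}+Cj^{-1/5}.$$

The last two terms have a negative sum. On $\mathcal C$, the second term is nonpositive by (19). Off $\mathcal C$, (17) gives $\beta_j\|u_j\|^2\ge c_1^2K_1^2/(2\gamma)$, so the first term dominates the second once $K_1$ is large.

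Thus, from any large starting time, $V(X_j)$ is a nonnegative supermartingale until one of the conditions on $Z_j$ and $\rho_j$ fails. If neither ever failed, $V(X_j)$ would tend to infinity, which has probability zero. So almost surely there are infinitely many $j$ with

$$\|z_j\|\le K_2j^{1/4},\qquad\|Z_j\|\le j^{0.51}, \tag{20}$$

where $K_2:=K_1/s$.

*Crossing.* Take such a $j$, and consider the next $m:=\lfloor\iota\sqrt j\rfloor$ steps, where $\iota>0$ is a small constant. While $\|Z_l\|\le2j^{0.51}$, the steps are $O(j^{0.01})$, so this bound persists throughout. By (18), the total drift satisfies

$$B:=\sum_{l=j}^{j+m-1}\|Hu_l\|\le C\iota\big(\max_l\|z_l\|+j^{1/4}\big).$$

Let $K_3:=4K_2+8$. By Donsker's theorem, for large $j$ the following event has conditional probability at least some $c>0$: the partial sums of the symmetrized noise stay within $j^{1/4}$ of the straight path from $0$ to $K_3j^{1/4}I$. On this event,

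$$\max_l\|z_l\|\le(K_2+1+K_3\|I\|)j^{1/4}+B.$$

For small $\iota$, it follows that $B\le(K_2+2+K_3/2)j^{1/4}$. Hence

$$z_{j+m}\succeq(K_3/2-2K_2-3)j^{1/4}I=j^{1/4}I.$$

So at every large time satisfying (20), the conditional probability of a later full-rank iterate is at least $c$. Lévy's zero-one law completes the proof. □

The threshold in Theorem 1 is therefore exact when $\kappa=1$ and when $\kappa$ is not an integer. For integer $\kappa\ge2$, only the boundary case $d(k)=1+\kappa$ is left undecided.

Restricting to nondegenerate problems does not improve the uniform threshold. To see this, replace $\lambda I$ in (16) by $\lambda'I$ with $0<\lambda'<\lambda$. The solution $w^*=0$ is then nondegenerate. Each iterate is continuous in $\lambda'$, and full rank is an open condition. So for every $t$, the probability of excess $k$ after time $t$ tends to one as $\lambda'\uparrow\lambda$.

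## 4. Examples

When $\kappa<2$, Theorem 1 gives $d(k(w_j))\le2$ for all large $j$. This allows at most two spurious nonzeros or groups. For the nuclear norm, a rank excess of two would give $d=3$, so eventually

$$\operatorname{rank}w^*\le\operatorname{rank}w_j\le\operatorname{rank}w^*+1 .$$

**Linear Regression:** Let $x\sim N(0,H)$ for any $H\succ0$. Let $y=\langle x,w^\circ\rangle+\varepsilon$, where $\varepsilon$ is independent centered Gaussian noise of variance $\varsigma^2>0$, and take $F=\frac12(y-\langle x,w\rangle)^2$.

The residual at $w^*$ is jointly Gaussian with $x$. Its covariance with $x$ is $v^*=H(w^\circ-w^*)$, and its variance is $\varsigma^2+q$, where $q:=\langle v^*,H^{-1}v^*\rangle$. The Gaussian fourth-moment formula gives

$$\Sigma=(\varsigma^2+q)H+v^*\otimes v^*.$$

So (4) holds with $\kappa=1+q/(\varsigma^2+q)<2$. The conclusions above therefore hold for every $H$, $w^\circ$ and $\lambda$, however correlated the features are.

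**Logistic Regression:** Suppose that the features are bounded, with a nonsingular second moment, and that the labels follow a logistic model with parameter $w^\circ$. At $w^\circ$, the gradient covariance equals the Hessian. Since $w^*\to w^\circ$ as $\lambda\to0$, we can take $\kappa<2$ for all sufficiently small $\lambda$.

**Comparison with Batch Optimization:** Take (16) with $n\ge2$ scalar blocks, $H=\mathrm{Id}$, and independent random signs as the entries of $\xi$. The minimizer of the regularized sample average has a positive $i$th entry exactly when the sample mean of $[\xi]_i$ is positive. Its number of spurious nonzeros thus converges in law to $\mathrm{Binomial}(n,1/2)$.

For RDA on the same samples, the limit superior of this number is almost surely two. The upper bound is Theorem 1. The lower bound is the proof of Theorem 2 with $\kappa=s=1$, applied to the first two coordinates.

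## 5. Conclusion

Whether or not the solution is degenerate, RDA eventually visits only manifolds whose excess satisfies $d(k)\le1+\kappa$, and the waiting time has a tail bound independent of the margin. The threshold is sharp, except possibly at integers $\kappa\ge2$. The result requires noise in every direction, and its constants depend on the dimension and on the smallest nonzero singular value of the solution. The exponent $\theta$ given by the proof is small, and we have not determined its best value.

## References

Bruggeman, C. and Sarantsev, A. Multiple collisions in systems of competing Brownian particles. *Bernoulli*, 24, 2018.

Dai, Y., Wang, G., Curtis, F. E., and Robinson, D. P. A variance-reduced and stabilized proximal stochastic gradient method with support identification guarantees for structured optimization. In *AISTATS*, 2023.

Díaz, M., Izquierdo Lehmann, P., Lu, H., and Yang, J. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.

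Duchi, J. C. and Ruan, F. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49:21–48, 2021.

Fadili, J., Malick, J., and Peyré, G. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM Journal on Optimization*, 28, 2018.

Fadili, J., Garrigos, G., Malick, J., and Peyré, G. Model consistency for learning with mirror-stratifiable regularizers. In *AISTATS*, 2019.

Flammarion, N. and Bach, F. Stochastic composite least-squares regression with convergence rate O(1/n). In *COLT*, 2017.

Georgiou, N., Menshikov, M. V., Mijatović, A., and Wade, A. R. Anomalous recurrence properties of many-dimensional zero-drift random walks. *Advances in Applied Probability*, 48(A), 2016.

Huang, Z.-S. and Lee, C.-p. Training structured neural networks through manifold identification and variance reduction. In *ICLR*, 2022.

Ichiba, T. and Karatzas, I. On collisions of Brownian particles. *Annals of Applied Probability*, 20, 2010.

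Lamperti, J. Criteria for the recurrence or transience of stochastic process I. *Journal of Mathematical Analysis and Applications*, 1, 1960.

Lee, S. and Wright, S. J. Manifold identification of dual averaging methods for regularized stochastic online learning. In *ICML*, 2011.

Lee, S. and Wright, S. J. Manifold identification in dual averaging for regularized stochastic online learning. *Journal of Machine Learning Research*, 13:1705–1744, 2012.

Peres, Y., Popov, S., and Sousi, P. On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society*, 44, 2013.

Poon, C., Liang, J., and Schönlieb, C.-B. Local convergence properties of SAGA/Prox-SVRG and acceleration. In *ICML*, 2018.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11:2543–2596, 2010.

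## Appendix: Proof of Lemma 1

We combine the conjugate potential used by Xiao (2010), the $H^{-1}$-norm of the dual variable used by Flammarion & Bach (2017), and the suffix averages of Shamir & Zhang (2013).

Let $\psi(u):=\Psi(w^*+u)-\Psi(w^*)-\langle v^*,u\rangle\ge0$, and define

$$\varphi_j(z):=\max_u\big\{\langle z,u\rangle-j\psi(u)-\tfrac12\beta_j\|u\|^2\big\}.$$

This function is convex, has a $(1/\beta_j)$-Lipschitz gradient, and is nonincreasing in $j$. It satisfies $\varphi_j(0)=0$ and $\nabla\varphi_j(Z_j)=u_j$. Since $\Psi$ is a norm,

$$\Phi_j:=\varphi_j(Z_j)=\tfrac12\beta_j\|u_j\|^2+j\langle v^*-v_j,w^*\rangle, \tag{21}$$

and both terms are nonnegative. The main task is to show that $\Phi_j\prec1$.

Put $m_j:=\langle u_j,h(u_j)\rangle$. Curvature and convexity give $c\min(\|u_j\|,\|u_j\|^2)\le m_j\le C\|u_j\|^2$. We can therefore write (2) as

$$\Delta Z_j=-Hu_j+\varrho_j+\eta_{j+1},\qquad\|\varrho_j\|\le C(m_j+j^{-1/2}).$$

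The growth assumption gives $\mathbb E_j\|\Delta Z_j\|^2\le C(1+m_j)$.

*Bounds on $Z_j$.* The properties of $\varphi_j$ imply

$$\Phi_{j+1}\le\Phi_j+\langle u_j,\Delta Z_j\rangle+\|\Delta Z_j\|^2/(2\beta_j). \tag{22}$$

Hence $\mathbb E_j\Delta\Phi_j\le-m_j+C(1+m_j)/\sqrt j$. Beyond a constant index, this is at most $-m_j/2+C/\sqrt j$. The earlier terms have bounded expectations because $m_j\le C\Phi_j$. Summing gives $\sum_{j\le4T}\mathbb Em_j\le C\sqrt T$.

Let $q_j:=(T+\langle Z_j,H^{-1}Z_j\rangle)^{1/2}$. Concavity of the square root and $\langle Z_j,u_j\rangle\ge0$ give

$$\mathbb E_j\Delta q_j\le C(m_j+j^{-1/2})\qquad(j\le4T).$$

Stopping when $q_j$ first exceeds $T^{1/2+\epsilon'}$ shows that $Z_j\prec T^{1/2}$ for $j\le4T$. By (3) and the moment bounds on $A$, for $T/4\le j\le4T$ we have

$$v_j-v^*\prec T^{-1/2},\qquad u_j\prec1,\qquad\Delta Z_j\prec1.$$

*Martingale terms.* Let $x_l\prec T$ be adapted vectors, which may depend on $i$. Uniformly for $T/4\le i<j\le4T+1$,

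$$\sum_{l=i}^{j-1}\langle x_l,\eta_{l+1}\rangle\prec\Big(1+\sum_{l=i}^{j-1}\|x_l\|^2\Big)^{1/2}. \tag{23}$$

To see this, stop the sum just before $\sum\|x_l\|^2(1+\|u_l\|)^2$ exceeds $4^N$. We have $\mathbb E_l\|\eta_{l+1}\|^p\le C_p(1+\|u_l\|)^p$ for every $p\geq 2$. So the Burkholder–Rosenthal inequality bounds the $p$th moment of the stopped sum by $C_p2^{Np}$. Take $p$ large, and apply a union bound over $i$, $j$ and $0\le N\le C\log T$.

In particular, (23) gives the bound on the noise sums stated in the lemma.

*Two summed inequalities.* Sum (22), and use (23) together with $\|u_l\|^2\prec m_l$. This gives

$$\Phi_j+\frac12\sum_{l=i}^{j-1}m_l\le\Phi_i+O_\prec\Big(1+\frac{j-i}{\sqrt T}\Big). \tag{24}$$

Next, for $z=0$ or $z=Z_i$, let $D_l:=\langle Z_l-z,H^{-1}(Z_l-z)\rangle$. For $l\ge i$, convexity gives $\langle z-Z_l,u_l\rangle\le\varphi_i(z)-\Phi_l$. Expanding $\Delta D_l$ and using (23), we obtain

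$$D_j+2\sum_{l=i}^{j-1}\Phi_l\le D_i+2(j-i)\varphi_i(z)+O_\prec\Big(j-i+\max_{i\le l<j}\sqrt{D_l}\,\Big(\sqrt{j-i}+\sum_{l=i}^{j-1}\|\varrho_l\|\Big)\Big). \tag{25}$$

Taking $z=0$ yields

$$\sum_{l=T/4}^{4T}\Phi_l\prec T. \tag{26}$$

Average (24) over the $\lceil T^{3/4}\rceil$ indices $i$ preceding $j$. By (26), this gives $\Phi_j\prec T^{1/4}$, and hence $m_j\prec T^{-1/4}$, for $T/2\le j\le4T$. Using (24) again, for $i\ge T/2$,

$$\sum_{l=i}^{j-1}\|\varrho_l\|\prec\min\big\{(j-i)T^{-1/4},\ T^{1/4}+(j-i)T^{-1/2}\big\}\le C\sqrt{j-i}. \tag{27}$$

*The last iterate.* Fix $\epsilon'>0$ and put $\omega:=T^{\epsilon'}$. Take $z=Z_i$ in (25) and use (27). It is likely that, for all $T/2\le i<j\le4T+1$,

$$D_j+2\sum_{l=i}^{j-1}\Phi_l\le(j-i)(2\Phi_i+\omega)+\omega\sqrt{j-i}\,\max_{i\le l<j}\sqrt{D_l}.$$

Applying this at the maximizing index gives $\max_{i\le l\le j}D_l\le C(j-i)(\Phi_i+\omega^2)$. Substituting back, we get

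$$\frac1{j-i}\sum_{l=i}^{j-1}\Phi_l\le\Phi_i+C\omega\sqrt{\Phi_i+\omega^2}. \tag{28}$$

Fix $t\in[T,4T]$, and let $\bar\Phi_s$ be the mean of $\Phi_{t-s+1},\dots,\Phi_t$. For $1\le s<T/2$,

$$\bar\Phi_s-\bar\Phi_{s+1}=\frac{\bar\Phi_{s+1}-\Phi_{t-s}}s\le\frac{C\omega}s\sqrt{\bar\Phi_{s+1}+\omega^2}.$$

The inequality is trivial if $\Phi_{t-s}\ge\bar\Phi_{s+1}$, and otherwise it follows from (28). Hence

$$\sqrt{\bar\Phi_s+\omega^2}\le\sqrt{\bar\Phi_{s+1}+\omega^2}+C\omega/s.$$

By (26), $\bar\Phi_{T/2}\prec1$. Summing over $s$ shows that it is likely that $\Phi_t=\bar\Phi_1\le C\omega^2\log^2T$ for all $t\in[T,4T]$. Since $\epsilon'$ was arbitrary, $\Phi_t\prec1$. The two remaining bounds of the lemma follow from (21). □
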